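\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Sharp asymptotic width of confidence intervals\\ for Pearson-type indexes in sparse contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indexes of departure from symmetry or independence are often computed from tables with few samples per cell.
This study determines how short a valid confidence interval can then be, including the leading constant, for two indexes: the Pearson-type version of Tomizawa's symmetry index, and the Cram\'er coefficient with a fixed number of equiprobable rows.
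Let $K\to\infty$ be the number of symmetric pairs of cells, or of columns, and let the sample size be $n=o(K^2/\log^2K)$.
We find explicit functions $D$ and $\ell$ such that $n\ell D=K$ is the sharp threshold for distinguishing an index at most $a$ from an index at least $b$, provided that the logarithmic factor $\ell$ diverges and $b-a$ stays away from one.
A single randomized interval, which lies in $[0,1]$ and has guaranteed coverage, attains the threshold for all such $a$ and $b$.
For $n\ge K$, the critical width is asymptotic to $\pi K/(4n\log K)$ in the interior of the range, and is of order $K^{3/4}/n$ at zero and $K^{1/2}/n$ at one.
For these sample sizes, equal-tailed Dirichlet credible intervals have worst-case coverage at most $1/2+o(1)$, however the hyperparameters are chosen from the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A test of independence in a two-way table, or of symmetry in a square table \citep{bowker}, does not say how far the table is from the model.
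That distance is reported by an index with values in $[0,1]$.
Standard choices are the coefficient of \citet{cramer}, generalized to a family $V^{(\lambda)}$ by \citet{tom04}, and the symmetry index $\Phi^{(\lambda)}$ of \citet{tom98}.

With few samples per cell, substituting sample proportions into these indexes causes a large bias.
\citet{tom07} subtracted the leading bias term, which can move the estimate outside $[0,1]$.
\citet{momo} instead substituted Dirichlet posterior means, with the hyperparameter tuned to the index.
They suggested posterior simulation for quantifying uncertainty, in particular when the true value is at an end of the range.
Their experiments use one to ten samples per cell, whereas their theory keeps the table fixed as the sample grows.
To describe that situation, the table should grow with the sample, as in \citet{fh}.
The question is then how short a valid interval can be, and how its width depends on the value of the index.

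We answer this question for the two indexes used in those experiments, $\Phi^{(1)}$ and $V^{(1)}$, the latter for a fixed number of equiprobable rows.
Let $K$ be the number of symmetric pairs of cells or of columns, respectively, and let $n=o(K^2/\log^2K)$.
Theorems \ref{thm:upper} and \ref{thm:lower} show that the hypotheses ``index $\le a$'' and ``index $\ge b$'' become distinguishable exactly at
\[
n\,\ell(a,b)\,D(a,b)=K,\qquad
\ell(a,b)=\log\min\left\{K,\ \frac{(na)^2}{\min(n,K)},\ n(1-b)\right\},
\]
provided that $\ell\to\infty$ and $b-a$ stays away from one.
The function $D$ is given by the trigonometric formula \eqref{eq:D}.
One confidence interval attains this threshold simultaneously for all such $a$ and $b$.
At the two ends of the range, where $\ell$ does not diverge, we obtain the optimal order for $n\ge K$.
Near zero we also obtain the constant for $\Phi^{(\lambda)}$ with $-1<\lambda\le1$ or $\lambda\ge2$, which includes the Kullback--Leibler type.

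The obstacle is that a column containing one observation looks the same whether it fits the model perfectly or violates it completely.
The contribution of such columns must be extrapolated from the other columns.
We show that the limit of this extrapolation is a weighted extremal problem for entire functions, and we solve that problem explicitly.

Several lines of earlier work are close to this study.
The order $K/(n\log K)$ is known from the estimation of entropy and related functionals \citep{vv,jvhw,wy}, where Dirichlet smoothing is suboptimal \citep{hjw}.
The pairing of approximation with moment-matching priors goes back to \citet{lns}.
It gave an exact constant for bounded normal means in \citet{cl11}, and was developed into a duality theory, up to constant factors, by \citet{pw}.
Our extremal functions are of the classical Chebyshev--Bernstein type \citep{akh}.
Distinguishing two positive values of a distance is called tolerant testing.
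For the total variation distance, \citet{cjkl} found the required sample size up to a logarithmic factor, and their answer already contains a term of the form $(K/\log K)\,a/b^2$; see also \citet{kmwb}.
The order that we obtain at zero is the known rate for testing equality of two distributions in the Hellinger distance \citep{dk,dkw}.
For confidence intervals, \citet{cl04} developed the theory of adaptation, \citet{sgf} gave exact intervals for functions of multinomial probabilities, and \citet{her} considered moment-based intervals for the mutual information of sparse categorical features.
We follow \citet{iw} in optimizing a functional over a confidence set of mixing distributions.
To our knowledge, the sharp threshold, its logarithmic factor, and its attainment by one interval are new.

Section \ref{sec:crit} defines $D$ and solves the extremal problem.
Section \ref{sec:upper} constructs the interval, and Section \ref{sec:lower} proves the matching lower bound.
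Section \ref{sec:cons} gives explicit widths and the consequence for Dirichlet priors.
Section \ref{sec:concl} concludes.

\section{Critical Width and Its Extremal Problem}
\label{sec:crit}
\subsection{Indexes and the Threshold Function}
Let $n$ observations be drawn from an $r\times K$ table with cell probabilities $\bm p=(p_{ij})$, where $r\ge2$ is fixed.
Define
\[
f(\bm p)=\sum_{j=1}^Kp_{\cdot j}\theta_j,\qquad
\theta_j=\frac r{r-1}\sum_{i=1}^r\left(\frac{p_{ij}}{p_{\cdot j}}-\frac1r\right)^2\in[0,1],
\]
with $\theta_j=0$ when $p_{\cdot j}=0$.
A column is \emph{flat} if $\theta_j=0$ and \emph{pure} if $\theta_j=1$.
If all $p_{i\cdot}=1/r$, then
\[
f(\bm p)=V^{(1)}=\frac1{r-1}\left(\sum_{i,j}\frac{p_{ij}^2}{p_{i\cdot}p_{\cdot j}}-1\right).
\]
For a $k\times k$ table, condition on the number $n$ of off-diagonal observations, and regard each pair of cells $(i,j),(j,i)$ as one column.
Then $r=2$, $K=k(k-1)/2$, and $f$ becomes
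\[
\Phi^{(1)}=\frac1{\sum_{i\ne j}p_{ij}}\sum_{i<j}\frac{(p_{ij}-p_{ji})^2}{p_{ij}+p_{ji}}.
\]
Our upper bounds hold for every $r\times K$ table, and our lower bounds use only tables with equal row probabilities.
Both therefore apply to both indexes.

All limits are taken as $K\to\infty$, and $n,a,b$ may depend on $K$.
Constants $C$ do not depend on $K$.
Fix $\alpha\in(0,1/2)$.
An interval, possibly randomized, is \emph{valid} if it covers the index with probability at least $1-\alpha$ for every table in the model.

We call $a<b$ \emph{indistinguishable} if there are priors on $\{f\le a\}$ and $\{f\ge b\}$, carried by tables with equal row probabilities, under which the laws of the data have total variation distance $o(1)$.
A valid interval meets $[0,a]$ under the first prior, and $[b,1]$ under the second, each with probability at least $1-\alpha$.
Hence, if $a$ and $b$ are indistinguishable, every valid interval contains $[a,b]$ with probability at least $1-2\alpha-o(1)$, both at some table with $f\le a$ and at some table with $f\ge b$.

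For $0<\omega<\pi/2$ and $\kappa\ge0$, let $s\in(0,\omega]$ be the unique solution of $\sin(\omega-s)=\kappa s$, and put
\[
\Gamma(\omega,\kappa)=\frac{\cos\omega\,(\sin\omega+\kappa\sin s)}s.
\]
For $u,v>0$ and $0<a<b<1$, define
\begin{equation}
\label{eq:D}
\begin{split}
d(u,v)&=\sup_{\omega,\kappa,\kappa_*}\left\{\Gamma(\omega,\kappa)+\Gamma\left(\tfrac\pi2-\omega,\kappa_*\right)-\kappa^2u-\kappa_*^2v\right\},\\
D(a,b)&=(b-a)\,d\left(\frac a{b-a},\frac{1-b}{b-a}\right).
\end{split}
\end{equation}
We write $M=\min(n,K)$, so that
\begin{equation}
\label{eq:ell}
e^\ell=\min\{K,\ (na)^2/M,\ n(1-b)\}.
\end{equation}

\begin{lem}
\label{lem:d}
The function $d$ extends continuously to $(0,\infty]^2$, and
\[
\frac4\pi\le d(u,v)\le\frac4\pi+\frac3u+\frac3v,\qquad
\left|d(u,v)-\frac1{\min(u,v)}\right|\le2.
\]
If the expression in braces in \eqref{eq:D} is nonnegative, then $\kappa^2u+\kappa_*^2v\le28\,d(u,v)$.
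\end{lem}
\begin{proof}
The equation for $s$ gives $0\le s^{-1}\sin\omega-\kappa\le1$ and $\omega/s\le1+\pi\kappa/2$.
Also $0\le\kappa-\kappa s^{-1}\sin s\le\kappa s^2/6\le1$.
Therefore
\begin{equation}
\label{eq:Gamma}
|\Gamma(\omega,\kappa)-2\kappa\cos\omega|\le1,\qquad
\Gamma(\omega,\kappa)\le\Gamma(\omega,0)+3\kappa,\qquad
\Gamma(\omega,0)=\frac{\sin2\omega}{2\omega}.
\end{equation}
By the first inequality, $d$ is within $2$ of $\sup_\omega(u^{-1}\cos^2\omega+v^{-1}\sin^2\omega)=1/\min(u,v)$.
By the second, imposing $\kappa=0$ lowers the supremum by at most $3/u$, and imposing $\kappa_*=0$ lowers it by at most $3/v$.
These suprema are finite and convex in $(u,v)$, so continuity follows.

For $\kappa=\kappa_*=0$ and $\varphi=2\omega$, the expression in braces is $\pi\sin\varphi/\{\varphi(\pi-\varphi)\}$.
Its maximum is $4/\pi$, because $\cos y\le1-4y^2/\pi^2$ for $|y|\le\pi/2$.
Finally, if the expression is nonnegative, then $q=\kappa^2u+\kappa_*^2v$ satisfies $q\le2\kappa+2\kappa_*+2\le q/2+2/u+2/v+2$.
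Thus $q\le8(d+2)+4\le28d$.
\end{proof}

\subsection{Entire Functions and Poisson Probabilities}
Let $\cE_L$ be the class of entire functions $E$ such that
\begin{equation}
\label{eq:class}
|E(x)|\le C_E(1+|x|)^2\exp\bigl(2\sqrt L\,|\im\sqrt x|\bigr),\qquad x\in\mathbb C.
\end{equation}
Put $P_m(x)=e^{-x}x^m/m!$ and $B_y(x)=J_0(2\sqrt{xy})$, where $J_0$ is the Bessel function.
Since $|J_0(z)|\le e^{|\im z|}$, we have $x^jB_y\in\cE_L$ for $j=0,1,2$ and $0\le y\le L$.
For a signed measure $\xi$, we write $\xi^\pm$ for its positive and negative parts and $\|\xi\|$ for its total variation norm.

\begin{lem}
\label{lem:hankel}
\textup{(i)} If $E\in\cE_L$ is real and square integrable on $[0,\infty)$, then $E=\sum_{m\ge0}e_mP_m$ there, with $e_0=E(0)$, $e_1=E(0)+E'(0)$, and $\sum_me_m^2\le e^L\int_0^\infty E^2dx$.

\textup{(ii)} If $\xi$ is a finite signed measure on $[0,\infty)$ and $\int B_y\,d\xi=c$ for $0\le y\le L$, then
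\[
\sum_{m\ge0}\left(\int P_m\,d\xi-c\,1\{m=0\}\right)^2\le4\|\xi\|^2e^{-L}.
\]
\end{lem}
\begin{proof}
The Laguerre polynomials $\mathcal L_m$ are an orthonormal basis of $L^2(e^{-y}dy)$, and $B_y(x)=\sum_mP_m(x)\mathcal L_m(y)$ \citep[Section 5.1]{szego}.
By Parseval's identity, the sum in (ii) equals $\int_L^\infty(\int B_y\,d\xi-c)^2e^{-y}dy$.
This proves (ii).

For (i), note that $|\im(z_1^2+z_2^2)^{1/2}|\le|\im z|$ on $\mathbb C^2$.
By the Paley--Wiener--Schwartz theorem \citep[Theorem 7.3.1]{hor}, the Fourier transform of the radial function $E(z_1^2+z_2^2)$ on $\mathbb R^2$ vanishes outside the disc of radius $2\sqrt L$.
Fourier inversion and Plancherel's identity in polar coordinates give $E(x)=\int_0^Lh(y)B_y(x)dy$ with $\int h^2=\int E^2$.
Let $e_m$ be the Laguerre coefficients of $h(y)e^y$.
Then $E=\sum e_mP_m$ and $\sum e_m^2=\int_0^Lh^2e^ydy$.
Expansion at zero gives $e_0$ and $e_1$.
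\end{proof}

We use the cutoff function $\chi(x)=1-\{1-(\sin\sqrt x/\sqrt x)^4\}^2$.
It is entire, and
\[
\chi(0)=1,\quad\chi'(0)=0,\quad0\le\chi\le1\text{ on }[0,\infty),\quad|\chi(x)|\le C(1+|x|)^{-2}e^{8|\im\sqrt x|}.
\]
A \emph{rule} is a signed measure $\eta$ on $(0,\infty)$, supported away from zero, such that $\int x^2d|\eta|<\infty$ and
\begin{equation}
\label{eq:rule}
\int\{E(x)-E(0)\}\,d\eta(x)=E'(0)\qquad\text{for all }E\in\cE_1.
\end{equation}
In particular $\int x\,d\eta=1$.
Write $t(\eta)=\int x\,d\eta^-$.
Part (i) of the next lemma is used for the upper bound, and parts (ii) and (iii) for the lower bound.

\begin{lem}
\label{lem:ext}
\textup{(i)} For every $\omega$ and $\kappa$, there is $Z=Z_{\omega,\kappa}\in\cE_1$, real on the real line, with
\[
|Z(x)|\le1+\kappa^2x\quad(x\ge0),\qquad Z(0)=-\cos2\omega,\qquad Z'(0)=2\Gamma(\omega,\kappa)+\kappa^2.
\]

\textup{(ii)} For $\kappa>0$, the infimum of $\|\eta^+\|\cos^2\omega+\|\eta^-\|\sin^2\omega+\kappa^2t(\eta)$ over all rules is at most $\Gamma(\omega,\kappa)$.

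\textup{(iii)} For $u,v,\eps\in(0,\infty)$ and $d=d(u,v)$, there are rules $\eta,\eta_*$ such that, in each coordinate,
\begin{equation}
\label{eq:pair}
\bigl(\|\eta^+\|+\|\eta_*^-\|,\ \|\eta^-\|+\|\eta_*^+\|,\ t(\eta),\ t(\eta_*)\bigr)<(d+\eps,\ d+\eps,\ u+\eps,\ v+\eps).
\end{equation}
\end{lem}
\begin{proof}
(i) Put $c=\cos(\omega-s)$, $w^2=x+s^2$, and $A(w)=(c+i\kappa w)e^{iw}$.
The functions
\[
Z(x)=-\frac{A(w)^2+A(-w)^2}2,\qquad Y(x)=\frac{A(w)^2-A(-w)^2}{2iw}
\]
are even in $w$, and hence entire in $x$.
Since $|w-\sqrt x|\le s$ for a suitable choice of sign, $Z$ satisfies \eqref{eq:class} with $L=1$ and with $1+|x|$ in place of its square.
Let $\psi(w)=w+\arctan(\kappa w/c)$.
Because $c^2+\kappa^2s^2=1$, for real $w$ we have
\[
Z(x)=-(1+\kappa^2x)\cos2\psi(w),\qquad Y(x)=(1+\kappa^2x)\frac{\sin2\psi(w)}w.
\]
Here $\psi(s)=\omega$ and $\psi'(s)=1+\kappa c$.
Thus
\[
Z'(0)=-\kappa^2\cos2\omega+s^{-1}(1+\kappa c)\sin2\omega=2\Gamma(\omega,\kappa)+\kappa^2,
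\]
where we used $c\sin\omega-\kappa s\cos\omega=\sin s$.

(ii) If $\im w>0$, then $|A(w)|<|A(-w)|$.
Hence the zeros of $Y$ are exactly the points $x_j$ at which $\psi(w)=j\pi/2$, $j\ge1$.
They are positive, $x_j\asymp j^2$, and $Y'(x_j)=(-1)^j(1+\kappa^2x_j)\psi'(w)/w^2$ with $\psi'\ge1$.
Let $\eta_0$ give $x_j$ the weight $-Y(0)/\{x_j^2Y'(x_j)\}$.
This weight is $O(j^{-4})$ and has the sign $(-1)^{j+1}$.

On the semicircles $|w|=(2j+1)\pi/4$, $\im w\ge0$, we have $A(w)^2/A(-w)^2=(1+o(1))e^{4iw}$ as $j\to\infty$, and this stays away from one.
Thus $|Y(x)|\ge C^{-1}|w|e^{2\im w}$ there.
Suppose that $E$ satisfies \eqref{eq:class} with $L=1$ and with $1+|x|$ in place of its square.
The integral of $\{E(x)-E(0)\}/\{x^2Y(x)\}$ over the corresponding circle in the $x$-plane is then $O(1/j)$.
The residue theorem shows that $\eta_0$ satisfies \eqref{eq:rule} for such $E$.

Taking $E=x$ gives $\int x\,d|\eta_0|=1+2t(\eta_0)$.
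Taking $E=Z$, for which $Z(x_j)=(-1)^{j+1}(1+\kappa^2x_j)$, gives
\[
\int(1+\kappa^2x)\,d|\eta_0|+(\|\eta_0^+\|-\|\eta_0^-\|)\cos2\omega=2\Gamma(\omega,\kappa)+\kappa^2.
\]
So the quantity in (ii) equals $\Gamma(\omega,\kappa)$ at $\eta_0$.
To obtain a finite second moment, put $\sigma=(1-4\eps)^2$ and define $\eta$ by
\[
\int E\,d\eta=\sigma^{-1}\int E(\sigma x)\chi(\eps^2x)\,d\eta_0(x).
\]
For $E\in\cE_1$, the function $\{E(\sigma x)-E(0)\}\chi(\eps^2x)$ is $O(e^{2|\im\sqrt x|})$, so $\eta$ is a rule.
As $\eps\to0$, the numbers $\|\eta^\pm\|$ and $t(\eta)$ converge to those of $\eta_0$ by dominated convergence.

(iii) Consider the vectors that dominate the left side of \eqref{eq:pair} for some pair of rules.
They form a convex set, since convex combinations of rules are rules.
If (iii) fails, the separation theorem gives $\bm c\ge\bm0$ with $\sum c_i=1$ such that $\bm c^\top\bm y\ge\bm c^\top(d,d,u,v)+\eps$ for every $\bm y$ in this set.
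Any $\bm c'>\bm c$ is a positive multiple of $(\cos^2\omega,\sin^2\omega,\kappa^2,\kappa_*^2)$ for some $\omega$ and $\kappa,\kappa_*>0$.
Apply (ii) to $(\omega,\kappa)$ and $(\pi/2-\omega,\kappa_*)$, and use \eqref{eq:D}.
This gives $\inf\bm c^\top\bm y\le\inf\bm c'^\top\bm y\le\bm c'^\top(d,d,u,v)$.
Letting $\bm c'\to\bm c$ yields a contradiction.
\end{proof}

\section{Confidence Interval that Attains the Critical Width}
\label{sec:upper}
Let $n>2/\alpha$ and $\tilde n=n-\sqrt{2n/\alpha}$.
Draw a Poisson variable $N$ with mean $\tilde n$, and keep $\min(N,n)$ observations chosen at random.
Denote the resulting cell counts by $N_{ij}$ and the column totals by $N_j$.
For $N_j\ge2$, put
\[
\hat\theta_j=\frac1{r-1}\left(r\,\frac{\sum_iN_{ij}(N_{ij}-1)}{N_j(N_j-1)}-1\right).
\]
Let $\mathcal M$ be the set of pairs $(\mu,\nu)$ of nonnegative measures on $[0,\infty)$ with $\int d(\mu+\nu)=K$ and $\int x\,d(\mu+\nu)=\tilde n$.
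Write $F_m=\int P_m\,d\mu$ and $G_m=\int P_m\,d\nu$.
Table \ref{tb:stat} defines five linear functions $T$ of the pair, their estimators $\hat T$, and variance bounds $V_T$.

\begin{table}[h]
\caption{The five statistics. Sums over $j$ are restricted to $N_j\ge2$.}
\label{tb:stat}
\centering
\begin{tabular}{lll}
\toprule
$T$&$\hat T$&$V_T$\\
\midrule
$F=(F_m)_{m\ge2}$&$(\sum_j\hat\theta_j1\{N_j=m\})_{m\ge2}$&$M$\\
$G=(G_m)_{m\ge2}$&$(\sum_j(1-\hat\theta_j)1\{N_j=m\})_{m\ge2}$&$\min(2K,S_*)$\\
$H=\sum_{m\ge2}(F_m+G_m)$&$\sum_j1$&$M$\\
$S=\sum_{m\ge2}mF_m$&$\sum_jN_j\hat\theta_j$&$11S+4M$\\
$S_*=\sum_{m\ge2}mG_m$&$\sum_jN_j(1-\hat\theta_j)$&$7S_*$\\
\bottomrule
\end{tabular}
\end{table}

The proposed interval is
\[
\hat I=\left\{\frac1{\tilde n}\int x\,d\mu:\ (\mu,\nu)\in\mathcal M,\ \ \|\hat T-T\|_2^2\le\frac{10}\alpha V_T\ \text{ for all five }T\right\}.
\]
Each $V_T$ is concave in the pair, so the constraints are convex.
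Hence $\hat I$ is a subinterval of $[0,1]$, possibly empty.

\begin{thm}
\label{thm:upper}
The interval $\hat I$ is valid for all $K$ and $n>2/\alpha$.
Suppose that $n=o(K^2/\log^2K)$, $0<a<b<1$, $\ell(a,b)\to\infty$, and
\[
\liminf\frac{n\,\ell(a,b)\,D(a,b)}K>1.
\]
Then, for all large $K$ and whatever the data, $\hat I$ does not contain both $a$ and $b$.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Coverage.}
By Chebyshev's inequality, $N>n$ has probability at most $\alpha/2$.
Outside this event, the $N_{ij}$ can be taken to coincide with independent Poisson variables with means $\tilde np_{ij}$, and we work with these variables.
Put $x_j=\tilde np_{\cdot j}$, $\mu=\sum_j\theta_j\delta_{x_j}$, and $\nu=\sum_j(1-\theta_j)\delta_{x_j}$.
This pair belongs to $\mathcal M$, and $\int x\,d\mu=\tilde nf(\bm p)$.

Given $N_j\ge2$, $\hat\theta_j$ is a U-statistic with mean $\theta_j$ and kernel $(r1\{i=i'\}-1)/(r-1)\in[-1,1]$.
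The kernel has variance at most $\min\{1,2(1-\theta_j)\}$.
Its first projection $(rp_{ij}/p_{\cdot j}-1)/(r-1)$ has second moment at most $2\theta_j$.
The variance formula for U-statistics gives
\[
N_j^2\Var(\hat\theta_j\mid N_j)\le\min\{8N_j\theta_j+4,\ 4N_j(1-\theta_j)\}.
\]
The variable $N_j1\{N_j\ge2\}$ has mean $g_j=x_j(1-e^{-x_j})$ and variance $g_j+x_j^2-g_j^2\le3g_j$.
Also $\sum_j\Pr(N_j\ge2)\le M$.
These facts give the variance bounds for $S$, $S_*$, and $H$.
The bounds for $F$ and $G$ follow from $\hat\theta_j^2\le1$ and $(1-\hat\theta_j)^2\le2(1-\hat\theta_j)$.
All five estimators are unbiased, so each constraint fails with probability at most $\alpha/10$.

\emph{Width.}
Suppose that two pairs satisfy the constraints and give the values $a$ and $b$.
A dot denotes a quantity for the second pair minus the same quantity for the first.
The first pair has $S\le na$, so $|\dot S|\le C(na+M+|\dot S|)^{1/2}$.
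The second has $S_*\le n(1-b)$, so $|\dot S_*|\le C\{n(1-b)+|\dot S_*|\}^{1/2}$.
It follows that
\begin{gather*}
|\dot S|\le C\sqrt{na+M},\qquad|\dot S_*|\le C\sqrt{n(1-b)},\\
|\dot H|+\|\dot F\|_2\le C\sqrt M,\qquad\|\dot G\|_2\le C\min\{K,n(1-b)\}^{1/2}.
\end{gather*}
By \eqref{eq:ell} and $\ell\sqrt n=o(K)$, we obtain
\begin{equation}
\label{eq:errors}
\begin{aligned}
|\dot S|&=o(\min\{K/\ell,\ na\}),&e^{\ell/2}\|\dot F\|_2&\le C\min\{K,\ na\},\\
|\dot S_*|&=o(\min\{K/\ell,\ n(1-b)\}),\qquad&e^{\ell/2}\|\dot G\|_2&\le C\min\{K,\ n(1-b)\}.
\end{aligned}
\end{equation}

Fix $\eps\in(0,1)$, let $L=(1-\eps)\ell$, and define
\[
E(x)=Z_{\omega,\kappa}(Lx)\chi(x),\qquad E_*(x)=-Z_{\pi/2-\omega,\kappa_*}(Lx)\chi(x).
\]
Write $\Gamma=\Gamma(\omega,\kappa)$ and $\Gamma_*=\Gamma(\pi/2-\omega,\kappa_*)$.
By Lemma \ref{lem:ext}(i), $E(0)=E_*(0)$, $E'(0)=L(2\Gamma+\kappa^2)$, $E_*'(0)=-L(2\Gamma_*+\kappa_*^2)$, and
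\begin{equation}
\label{eq:envelope}
\int E\,d\dot\mu+\int E_*\,d\dot\nu\le2K+L\tilde n\{\kappa^2(a+b)+\kappa_*^2(2-a-b)\}.
\end{equation}
Both functions belong to $\cE_{(\sqrt L+4)^2}$, and $(\sqrt L+4)^2\le(1-\eps/2)\ell$ for large $K$.
By Lemma \ref{lem:hankel}(i), the coefficients of $E$ satisfy
\[
\|(e_m)\|_2\le C(1+\kappa^2\ell)e^{\ell/2-\eps\ell/4},
\]
and the coefficients $e_{*m}$ of $E_*$ satisfy the same bound with $\kappa_*$.
The definitions give
\[
\dot F_0+\dot G_0+\dot F_1+\dot G_1=-\dot H,\qquad\dot F_1=\tilde n(b-a)-\dot S,\qquad\dot G_1=-\tilde n(b-a)-\dot S_*.
\]
The left side of \eqref{eq:envelope} therefore equals
\[
-E(0)\dot H+E'(0)\dot F_1+E_*'(0)\dot G_1+\sum_{m\ge2}(e_m\dot F_m+e_{*m}\dot G_m).
\]
Using \eqref{eq:Gamma} and \eqref{eq:errors}, we find that
\[
L\tilde n\{(\Gamma+\Gamma_*)(b-a)-\kappa^2a-\kappa_*^2(1-b)\}\le K+o\bigl(K+n\ell\{\kappa^2a+\kappa_*^2(1-b)\}\bigr),
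\]
uniformly in $\omega,\kappa,\kappa_*$ and the data.
When the left side is nonnegative, Lemma \ref{lem:d} gives $\kappa^2a+\kappa_*^2(1-b)\le28D$.
Taking the supremum yields $(1-\eps-o(1))n\ell D\le(1+o(1))K$.
For small $\eps$, this contradicts the assumption.
\end{proof}

\section{Lower Bound for All Confidence Intervals}
\label{sec:lower}
The priors are constructed for Poisson sampling.
An array of intensities generates independent Poisson counts, and its table is the array divided by its total.
Say that $a$ and $b$ are \emph{Poisson-indistinguishable at $n$} if the definition in Section \ref{sec:crit} holds for priors on arrays with total at least $n$.
If this holds at $(1+\eps)n$ and $n\to\infty$, then $a$ and $b$ are indistinguishable from $n$ multinomial observations.
Indeed, a subsample of size $n$ is then available with probability tending to one.

A column of \emph{type} $(x,\theta)$ has the intensity vector $x\{(1-\sqrt\theta)\bm1/r+\sqrt\theta\,\bm e_i\}$, where $\bm e_i$ is a uniformly random coordinate vector.
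Its value of $\theta_j$ is $\theta$.
Let $Q_\theta(\bm z)$ be the probability that it shows the count vector $\bm z$, given the total $|\bm z|$.
This does not depend on $\theta$ when $|\bm z|=1$, and it is affine in $\theta$ when $|\bm z|=2$.
Moreover,
\begin{equation}
\label{eq:Q}
\sum_{|\bm z|=m}\frac{\{Q_\theta(\bm z)-Q_0(\bm z)\}^2}{Q_\theta(\bm z)+Q_0(\bm z)}\le2(rm\theta)^2.
\end{equation}
To see this, note that the sum is at most $2$.
It is also at most $\sum Q_\theta^2/Q_0-1=\E(1+\theta U)^m-1$, where $U=r1\{i=i'\}-1$ for independent uniform $i,i'$.
Since $\E U=0$, this is at most $(rm\theta)^2$ when $rm\theta\le1$.

For a measure $\Lambda$ on types, put $\Lambda[\bm z]=\int P_{|\bm z|}(x)Q_\theta(\bm z)\,d\Lambda$.
Let $\Delta=n(b-a)$.

\begin{lem}
\label{lem:prior}
Suppose that $b-a\le1-\eps_0$ for a constant $\eps_0>0$, that $\Delta\to\infty$, and that each of $na$ and $n(1-b)$ is zero or diverges.
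Suppose that measures $\Lambda_a,\Lambda_b$ on types satisfy the following for a constant $\eps>0$.
\begin{itemize}
\item[\textup{(P1)}] Each has mass at most $(1-\eps)K$.
\item[\textup{(P2)}] $\int x\theta\,d\Lambda_a\le(1-\eps)na$ and $\int x(1-\theta)\,d\Lambda_b\le(1-\eps)n(1-b)$.
\item[\textup{(P3)}] $\int x\theta\,d(\Lambda_b-\Lambda_a)$ and $\int x(1-\theta)\,d(\Lambda_a-\Lambda_b)$ are at least $(1+\eps)\Delta$.
\item[\textup{(P4)}] $\Sigma:=\int x^2d(\Lambda_a+\Lambda_b)=o(\min\{n,\Delta^2\})$, $\int x^2\theta\,d\Lambda_a=O(na)$, and $\int x^2(1-\theta)\,d\Lambda_b=O(n(1-b))$.
\item[\textup{(P5)}] $\cH:=\sum_{\bm z\ne\bm0}(\Lambda_a[\bm z]-\Lambda_b[\bm z])^2/(\Lambda_a[\bm z]+\Lambda_b[\bm z])\to0$.
\end{itemize}
Then $a$ and $b$ are Poisson-indistinguishable at $n$.
\end{lem}
\begin{proof}
Generate columns by a Poisson point process with intensity $\Lambda_a$ or $\Lambda_b$.
By (P1), there are at most $K-r-1$ of them with probability tending to one.
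Add zero columns to reach this number, and arrange them in random order.
The numbers of columns showing the different $\bm z\ne\bm0$ are independent Poisson variables with means $\Lambda[\bm z]$, and the data are a random arrangement of these columns.
The two laws of these numbers have Hellinger affinity at least $e^{-\cH/2}\to1$.

Put $h_a=\frac\eps2\min\{\Delta,na\}$, $h_b=\frac\eps2\min\{\Delta,n(1-b)\}$, and
\[
X_1=na-h_a-\int x\theta\,d\Lambda_a,\qquad X_0=n(1-b)-h_b-\int x(1-\theta)\,d\Lambda_b.
\]
By (P2), $X_1\ge\eps na/2$ and $X_0\ge\eps n(1-b)/2$.
Under both priors, add one pure column of intensity $X_1/r$ for each row, and one flat column of intensity $X_0$.
The expected row sums are equal, and by (P3) the expected total is at least $n$.

Let $\zeta_i=O_p(\Sigma^{1/2})$ be the deviation of the $i$th row sum from its expectation.
If $a\ge\eps_0/2$, subtract $\zeta_i$ from the $i$th added pure column.
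Otherwise $1-b\ge\eps_0/2$, and we subtract $\zeta_i$ from the $i$th entry of the added flat column.
The entries concerned are of order $n$ and $\zeta_i=o_p(\sqrt n)$, so the law of the counts changes by $o(1)$ in total variation.
The row sums are now equal, and the total is at least $n$.

Let $x_j$ denote the column intensities.
Before the adjustment, (P4) and Chebyshev's inequality give
\[
\sum_jx_j\theta_j=na-h_a+o_p(h_a),\qquad\sum_jx_j(1-\theta_j)=n(1-b)-h_b+o_p(h_b)
\]
under the first and the second prior, respectively.
Adjusting the pure columns changes only the first sum, by $o_p(\Delta)$, and in this case $h_a\asymp\Delta$.
Adjusting the flat column changes the first sum by $O_p(\Sigma/n)=o_p(1)$ and the second by $o_p(\Delta)$, and in this case $h_b\asymp\Delta$.
If $a=0$, all columns under the first prior remain flat.
If $b=1$, all nonzero columns under the second prior remain pure.
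Hence $f\le a$ and $f\ge b$, respectively, with probability tending to one.
Conditioning on all the above events completes the proof.
\end{proof}

\begin{thm}
\label{thm:lower}
Suppose that $0<a<b<1$, $b-a\le1-\eps_0$ for a constant $\eps_0>0$, $\ell(a,b)\to\infty$, and
\[
\limsup\frac{n\,\ell(a,b)\,D(a,b)}K<1.
\]
Then $a$ and $b$ are indistinguishable.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\rho<1$ greater than the upper limit.
As a function of real $n$, $\ell$ is continuous and nondecreasing, and multiplying $n$ by $1+\eps$ raises it by at most $2\eps$.
We may therefore increase $n$, by a factor bounded away from one, until $n\ell D=\rho K$.
It suffices to verify the conditions of Lemma \ref{lem:prior} at this value of $n$.

Put $u=a/(b-a)$ and $v=(1-b)/(b-a)$.
Passing to subsequences, assume that they have limits $u_0,v_0\in[0,\infty]$.
These are not both zero, since $u+v\ge\eps_0$.
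Below, $\eps>0$ is a sufficiently small constant and $L=(1+\eps)\ell$.

For a fixed rule $\eta$, define $\eta_L$ by $\int E\,d\eta_L=L\int E(x/L)\,d\eta$.
It satisfies \eqref{eq:rule} on $\cE_L$.
As $L\to\infty$,
\begin{equation}
\label{eq:scaled}
\int x^jd|\eta_L|=O(L^{1-j})\ \ (j\le2),\qquad\int P_1\,d\eta_L\to1,\qquad\sum_{m\ge2}m^4\left(\int P_m\,d\eta_L\right)^2\le Ce^{-L}.
\end{equation}
The last bound is Lemma \ref{lem:hankel}(ii) for $\xi=x^2\eta_L$ and $c=0$, because $m(m-1)P_m=x^2P_{m-2}$.

In each case we specify a signed measure $\Xi$ and a common part $\Lambda_0$, and set
\[
\Lambda_b=\Xi^++\Lambda_0,\qquad\Lambda_a=\Xi^-+\Lambda_0.
\]
The common part is built from $\beta(dx)=(1+x)^{-4}dx$.
By Jensen's inequality, $\int P_m\,d\beta\ge(m+2)^{-4}$, which bounds the denominators in (P5) from below.

\medskip
\emph{Case 1: $u_0,v_0>0$.}
Let $d_0=d(u_0,v_0)$.
Then $\Delta\ell\sim\rho K/d_0$.
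Both $na$ and $n(1-b)$ are at least $K/(C\log K)$, so $\ell\sim\log K$.
Apply Lemma \ref{lem:ext}(iii) at finite arguments below $(u_0,v_0)$, and use the continuity of $d$.
This gives fixed rules for which the left side of \eqref{eq:pair} is less than $(d_0/\rho,d_0/\rho,u_0,v_0)$.
Put
\[
\Xi=(1+2\eps)\Delta\,\eta_L\otimes\delta_1-\Delta'\,\eta_{*L}\otimes\delta_0,\qquad\Lambda_0=(\Delta/\ell)\,\beta\otimes(\delta_0+\delta_1).
\]
Here $\Delta'$ is chosen so that $\int P_1\,d\Xi=0$, and hence $\Delta'\sim(1+2\eps)\Delta$.
For small $\eps$, (P1)--(P3) follow from the choice of the rules.
Condition (P4) follows from $\Sigma=O(\Delta/\ell)$.
The terms of $\cH$ with $|\bm z|=1$ vanish, and \eqref{eq:scaled} gives $\cH\le C\Delta\ell e^{-L}\le CKe^{-L}\to0$.

\medskip
\emph{Case 2: $u_0=0$.}
Here the second prior has many small pure columns, and the first imitates them by columns that are almost flat.
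We have $a\to0$ and $1-b\ge\eps_0/2$.
By Lemma \ref{lem:d}, $\ell\Delta^2\sim\rho Kna$.
Hence $\Delta\ell/K\asymp u$ and $na\ell/K\asymp u^2$.
In particular $(na)^2/M\le na\le\min\{K,n(1-b)\}$, so $e^\ell=(na)^2/M$.
Fix $\rho_1\in(\rho,1)$, and put
\[
x_0=\frac{(1+2\eps)\Delta}{\rho_1K},\qquad R=\rho_1Kx_0^2\sim(1+2\eps)^2\frac\rho{\rho_1}\frac{na}\ell,\qquad L'=3\log K.
\]
Then $R\to\infty$, and
\begin{equation}
\label{eq:x0}
x_0L'^2=o(\ell),\qquad\text{so that}\quad x_0L'\to0.
\end{equation}
This is clear if $x_0\le K^{-1/8}$.
Otherwise $na$ and $n(1-b)$ are at least $K^{3/4}/C$, so $\ell\asymp L'$, and \eqref{eq:x0} follows from $x_0\ell\asymp u\to0$.

Let $\tau_0=\max\{na\ell/K,a\}$ and $\tau=\min\{\ell\tau_0,\sqrt{\tau_0}\}$.
Then
\begin{equation}
\label{eq:tau}
\tau\to0,\qquad R\ell^2/\tau=o(K),\qquad R\ell/\tau=o(n),\qquad R\tau\le C\ell e^\ell,
\end{equation}
where the last bound uses $\tau_0\le na\ell/M$.

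By Lemma \ref{lem:ext}(ii) and \eqref{eq:Gamma}, with $\omega$ and $\kappa$ small, there is a rule $\eta$ with $\|\eta^+\|\le1+\eps$.
With $\kappa$ large, there is a rule $\eta_*$ with $t(\eta_*)\le\eps_0/4$.
By \eqref{eq:x0}, the support of $\eta_{L'}$ lies above $2x_0$.
Define
\[
\xi=c_0\delta_{x_0}-\frac{x_0x}{x-x_0}\,\eta_{L'},\qquad c_0=1+\int\frac{x_0x}{x-x_0}\,d\eta_{L'}.
\]
Then $c_0\to1$ and $\|\xi\|\to1$.
Applying \eqref{eq:rule} for $\eta_{L'}$ to $E(x)=x\{B_y(x)-B_y(x_0)\}/(x-x_0)$ shows that $\int B_y\,d\xi=1$ for $y\le L'$.
Put
\begin{align*}
\Xi&=Rx^{-2}\xi\otimes\delta_1-Rx^{-1}\eta_L\otimes\{\tau^{-1}\delta_\tau-(\tau^{-1}-1)\delta_0\}-\Delta'\,\eta_{*L'}\otimes\delta_0,\\
\Lambda_0&=\beta\otimes\{\delta_1+(R/\tau)(\delta_0+\delta_\tau)\},
\end{align*}
where $\Delta'$ is again chosen so that $\int P_1\,d\Xi=0$.

The first term of $\Xi$ has an atom of mass $c_0\rho_1K$ at $x_0$.
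For $j=0,1,2$, the absolute $j$th moments in $x$ of the rest of the first term, of the second term, and of the third term are
\[
O(Rx_0L'^{3-j}),\qquad O(R\ell^{2-j}/\tau),\qquad O(|\Delta'|L'^{1-j}).
\]
The second term contributes only $O(R\ell)=o(\Delta)$ to $\int P_1\,d\Xi$ and to $\int x\theta\,d\Xi$, and nothing to $\int x(1-\theta)\,d\Xi$.
Hence $\Delta'\sim(1+2\eps)\Delta$, and (P3) holds.
By \eqref{eq:x0} and \eqref{eq:tau}, all masses other than the atom are $o(K)$, which gives (P1).
For small $\eps$, (P2) follows from
\[
\int x\theta\,d\Lambda_a\le RL\|\eta^+\|+o(na),\qquad\int x(1-\theta)\,d\Lambda_b\le\Delta'\eps_0/4+o(n).
\]
Next, $\Sigma=O(R/\tau+\Delta/L')=o(M+\Delta)$, $M=o(\Delta^2)$, and $\int x^2\theta\,d\Lambda_a=O(R)$.
These give (P4).

It remains to check (P5).
For $m\ge2$, write
\[
\int P_mx^{-2}d\xi=\tfrac12\,1\{m=2\}+\gamma_m,\qquad\int P_mx^{-1}d\eta_L=\tfrac12\,1\{m=2\}+\gamma_m'.
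\]
Lemma \ref{lem:hankel}(ii) gives $\sum m^4\gamma_m^2\le Ce^{-L'}$.
Applied to $x\eta_L$ with $c=1$, it gives $\gamma_2'^2\le Ce^{-L}$.
For $m\ge3$ we have $\gamma_m'=m^{-1}\int P_{m-1}\,d\eta_L$, so \eqref{eq:scaled} yields $\sum m^6\gamma_m'^2\le Ce^{-L}$.
When $|\bm z|=2$, we have $Q_0+(Q_\tau-Q_0)/\tau=Q_1$, and the two terms containing $1/2$ cancel.
Thus, for $|\bm z|=m\ge2$,
\[
\Xi[\bm z]=R\gamma_mQ_1(\bm z)-R\gamma_m'\left\{Q_0(\bm z)+\frac{Q_\tau(\bm z)-Q_0(\bm z)}\tau\right\}-\Delta'Q_0(\bm z)\int P_m\,d\eta_{*L'}.
\]
We also have $\Lambda_0[\bm z]\ge(m+2)^{-4}\{Q_1+(R/\tau)(Q_0+Q_\tau)\}(\bm z)$.
By \eqref{eq:Q}, \eqref{eq:scaled}, and \eqref{eq:tau},
\[
\cH\le C\{(R^2+\Delta^2)e^{-L'}+R\tau e^{-L}\}\le C(K^{-1}+\ell e^{-\eps\ell})\to0.
\]

\medskip
\emph{Case 3: $v_0=0$.}
Use the construction of Case 2 with $1-b$ in place of $a$ and with $\tau=1$.
Then exchange the types $\theta=0$ and $\theta=1$, and exchange $\Lambda_a$ and $\Lambda_b$.
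Now $a\ge\eps_0/2$, $b\to1$, and $n(1-b)\ell/K\asymp v^2$, so $e^\ell=n(1-b)\asymp R\ell$.
The proof of \eqref{eq:x0} is unchanged, and the last three relations in \eqref{eq:tau} hold with $\tau=1$.
Conditions (P1)--(P3) follow as before, and (P4) follows with $\Sigma=O(R+\Delta/L')=o(\Delta)$.
The first two terms of $\Xi$ now have the same value of $\theta$, so the terms containing $1/2$ again cancel.
Comparing each remainder with the part of $\Lambda_0$ having the same $\theta$ gives $\cH\le C(K^{-1}+Re^{-L})\to0$.
\end{proof}

\begin{rem}
Since $\alpha$ is arbitrary, Theorems \ref{thm:upper} and \ref{thm:lower} also give a sharp threshold for testing $f\le a$ against $f\ge b$.
For fixed $0<a<b<1$ and $n\sim\gamma K/\{D(a,b)\log K\}$, the minimax sum of the two error probabilities tends to one if $0<\gamma<1$ and to zero if $\gamma>1$.
\end{rem}

\section{Consequences for the Indexes}
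\label{sec:cons}
\subsection{Width as a Function of the Value of the Index}
Table \ref{tb:width} lists the cases in which the threshold simplifies.
When $na$ or $n(1-b)$ is of order $K/\log K$, the full function $D$ describes the transition between its rows.

\begin{table}[h]
\caption{The critical width $w$ for $K\le n=o(K^2/\log^2K)$. Here $x\ll y$ means $x/y\to0$.}
\label{tb:width}
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
Position&Condition&$w$\\
\midrule
Near zero&$\sqrt K\ll na\ll K/\log K$&$\displaystyle\left\{\frac{Ka}{n\log(n^2a^2/K)}\right\}^{1/2}$\\
Interior&$K/\log K\ll n\min(a,1-a)$&$\displaystyle\frac{\pi K}{4n\log K}$\\
Near one&$1\ll n(1-b)\ll K/\log K$&$\displaystyle\left\{\frac{K(1-b)}{n\log(n(1-b))}\right\}^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}
\label{thm:width}
Suppose that $K\le n=o(K^2/\log^2K)$.

\textup{(i)} In each row of Table \ref{tb:width}, let $b-a=\gamma w$ for a constant $\gamma>0$.
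If $\gamma>1$, then $\hat I$ never contains both $a$ and $b$ for large $K$.
If $\gamma<1$, then $a$ and $b$ are indistinguishable.

\textup{(ii)} If $\hat I$ meets $[0,C\sqrt K/n]$, its width is $O(K^{3/4}/n)$.
If it meets $[1-C/n,1]$, its width is $O(\sqrt K/n)$.
Conversely, $0$ and $b$ are indistinguishable if $nb=o(K^{3/4})$, and $a$ and $1$ are indistinguishable if $n(1-a)=o(\sqrt K)$.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:width}]
(i) In the three rows, Lemma \ref{lem:d} shows that $D$ is asymptotic to $(b-a)^2/a$, $4(b-a)/\pi$, and $(b-a)^2/(1-b)$, respectively.
In each row, $\ell$ is asymptotic to the logarithm that appears in $w$.
Hence $n\ell D/K$ tends to $\gamma^2$, $\gamma$, and $\gamma^2$, and Theorems \ref{thm:upper} and \ref{thm:lower} apply.

(ii) If the first bound fails, then along a subsequence $\hat I$ can contain both $a=h\sqrt K/n$ and $b=hK^{3/4}/n$, where $h\to\infty$ slowly.
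Then $\ell=2\log h$ and $nD\sim hK$, contradicting Theorem \ref{thm:upper}.
For the second bound, use $1-b=h/n$ and $1-a=h\sqrt K/n$.

For the converse, double $n$ and use Poisson sampling.
With $x_0=4\Delta/K$, put
\[
\Lambda_a=\tfrac K2\,\delta_{(x_0,0)}+g\,\beta\otimes\delta_0,\qquad\Lambda_b=\tfrac K2\,\delta_{(x_0,1)}+g\,\beta\otimes\delta_0.
\]
When $a=0$, we may enlarge $b$ so that $\Delta\ge K^{2/3}$.
Since $K^2x_0^4=o(K)$, we can choose $g$ with $K^2x_0^4\ll g\ll K$.
As $Q_0(\bm z)\ge r^{-|\bm z|}$,
\[
\cH\le\frac{CK^2}g\sum_{m\ge2}\frac{m^4r^mx_0^{2m}}{(m!)^2}\to0.
\]
When $b=1$, we may assume that $\Delta\to\infty$, and we take $g=0$.
Then $\cH\le Kx_0^2\to0$.
In both cases the integrals in (P3) equal $2\Delta$ and $\Sigma=O(Kx_0^2+g)$, so (P1)--(P4) hold and Lemma \ref{lem:prior} applies.
\end{proof}

\subsection{Other Power-Divergence Indexes in Square Tables}
For $r=2$, the symmetry index of \citet{tom98} can be written as
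\[
\Phi^{(\lambda)}=\sum_jp_{\cdot j}\,\phi_\lambda\bigl(\sqrt{\theta_j}\bigr),\qquad\phi_\lambda(y)=\frac{(1+y)^{\lambda+1}+(1-y)^{\lambda+1}-2}{2(2^\lambda-1)}.
\]
Put $c_\lambda=\lambda(\lambda+1)/\{2(2^\lambda-1)\}$, with limits taken at $\lambda=0$.

\begin{thm}
\label{thm:lambda}
Let $-1<\lambda\le1$ or $\lambda\ge2$.
The interval $\hat I_\lambda=\{cy:c_\lambda\le c\le1,\ y\in\hat I\}$ is valid for $\Phi^{(\lambda)}$.
Suppose that $n=o(K^2/\log^2K)$, $a/b\to0$, $\limsup b<1$, $\ell(a,b)\to\infty$, and
\[
\frac{c_\lambda\,n\,\ell(a,b)\,b^2}{aK}\to\gamma.
\]
If $\gamma>1$, then $\hat I_\lambda$ never contains both $a$ and $b$ for large $K$.
If $\gamma<1$, then $a$ and $b$ are indistinguishable as values of $\Phi^{(\lambda)}$.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:lambda}]
The function $\phi_\lambda''(y)=c_\lambda\{(1+y)^{\lambda-1}+(1-y)^{\lambda-1}\}$ is nondecreasing on $[0,1)$.
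Hence $\phi_\lambda(y)/y^2$ is nondecreasing from $c_\lambda$ to $1$, and $c_\lambda f\le\Phi^{(\lambda)}\le f$.
This proves validity.
If $\hat I_\lambda$ contains $a$ and $b$, then $\hat I$ contains $a/c_\lambda$ and $b$.
Since $D(a/c_\lambda,b)\sim c_\lambda b^2/a$, Theorem \ref{thm:upper} excludes this when $\gamma>1$.

For $\gamma<1$, apply Case 2 of Theorem \ref{thm:lower} to $a'=a/c_\lambda$ and $b'=(1+\eps')b$, with $\eps'>0$ small.
In Lemma \ref{lem:prior}, omit the added pure columns.
The total remains at least $n$, because $na'=o(\Delta)$.
Under the first prior, the pure columns and the adjusted flat column contribute $o_p(na)$ to $\sum_jx_j\theta_j$.
All other columns have $\theta_j\le\tau\to0$, and by (P2) and (P4) they contribute at most $(1-\eps+o_p(1))na'$.
Therefore $\Phi^{(\lambda)}\le(1-\eps+o_p(1))a$.
Under the second prior, the columns that are not pure contribute $O_p(na)$, so $\Phi^{(\lambda)}\ge b'-O_p(a)$.
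Thus $\Phi^{(\lambda)}\le a$ and $\Phi^{(\lambda)}\ge b$, respectively, with probability tending to one, and we condition on these events.
\end{proof}

\subsection{Credible Intervals from Dirichlet Priors}
\begin{thm}
\label{thm:dir}
Suppose that $K\le n=o(K^2/\log^2K)$.
Choose positive Dirichlet hyperparameters by any method, possibly depending on the cell and the data.
Then the equal-tailed credible interval for $f$, at any fixed level, has worst-case coverage at most $1/2+o(1)$.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:dir}]
A Dirichlet distribution whose parameters sum to $A$ satisfies the Poincar\'e inequality $\Var(h)\le A^{-1}\E\sum_{i,j}p_{ij}(\partial h/\partial p_{ij})^2$ \citep{stannat}.
The posterior has $A\ge n$.
The partial derivatives of $f=(r\sum_{i,j}p_{ij}^2/p_{\cdot j}-1)/(r-1)$ lie in $[-2,2]$.
Hence the posterior variance is at most $4/n$, and the interval always has width $O(n^{-1/2})$.

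Let $a=1/2$ and $b=a+K/(2n\log K)$.
For large $K$, the interval cannot meet both $[0,a]$ and $[b,1]$.
By Theorem \ref{thm:width}(i), $a$ and $b$ are indistinguishable.
The average coverages under the two priors therefore sum to at most $1+o(1)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}
For the two Pearson-type indexes considered here, one threshold governs the width of valid confidence intervals in sparse tables, and one interval attains it without knowledge of the true value.
With a fixed number of samples per cell, the critical width is of order $1/\log K$ in the interior of the range.
It falls to order $K^{-1/4}$ at zero and $K^{-1/2}$ at one.
The ends of the range, where the delta method fails, are thus the places where the index can be determined most accurately.
Tuning the Dirichlet hyperparameter can improve a point estimate, as \citet{momo} observed.
By Theorem \ref{thm:dir}, it cannot make the posterior interval valid in this regime.

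The width results are asymptotic and concern the least favorable tables, so shorter intervals may be possible at particular tables.
The interval is defined by a convex program over measures, and we have not studied its numerical performance.
Three problems remain open: the constants when $\ell$ is bounded, the constants for general $\Phi^{(\lambda)}$ in the interior of the range, and the threshold for the Cram\'er coefficient with unequal row probabilities or a growing number of rows.

\end{document}
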